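# One Signed Average: A Short Proof of the Semigroup-JEPA Bound at Unseen Gravity

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. [2026] analyze Semigroup-JEPA through a linear feature model. Their central theorem bounds the physical error of a rollout at an unseen gravity in terms of training errors, a coverage factor and a rollout gain. We give a shorter, self-contained proof of the full theorem, with the same constants. Once the test trajectory is held fixed, its one-step defect at the test gravity is exactly a signed average of its defects at the training gravities. The weight is the classical reproducing kernel, and its second moment is the coverage factor. Cauchy–Schwarz gives the one-step bound, and a telescoping sum gives the rollout bound. The proof needs no vectorization, trace identity or matrix square root, and it allows the training errors to be measured in the smaller spectral norm. The same weight also supplies examples of equality at every horizon.

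## 1 Introduction

A latent world model trained on a narrow range of gravity values may be asked to predict far outside that range, for many steps. Liu et al. [2026] bound the resulting error in two stages. Their Theorem H.4 controls one step at an unseen gravity. Their central bound, Theorem H.12 ("Pathwise physical error under an unseen gravity"), controls the physical state after a rollout. Both rest on a transfer lemma for matrix-valued functions, proved by vectorizing and whitening their coefficients. This suggests a question:

> *Can the defect at the unseen gravity be written directly in terms of the defects at the training gravities?*

It can, with one scalar weight that serves for every encoder, predictor, state and time step. We use this identity to prove both theorems. The complete argument is in Appendices A.1 and A.2, and it uses only the triangle and Cauchy–Schwarz inequalities.

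**Related work.** The model and the two bounds are due to Liu et al. [2026], whose proof is the only earlier one we know. Our tools are classical. The weight is the reproducing kernel of a finite-dimensional function space [Aronszajn, 1950], known for polynomials as the Christoffel–Darboux kernel [Simon, 2008, Eq. (1.18) and Theorem 2.1]. The closest argument is that of Lattimore et al. [2020], who use the same weights and second-moment computation to control scalar least-squares extrapolation. Maran and Szepesvári [2026] study the norms of the associated projection. Our telescoping sum is the discrete variation-of-constants formula. Liu et al. use a similar sum for changing regimes, and related rollout analyses appear in Asadi et al. [2018] and Zhang et al. [2026]. Our contribution is to apply the kernel to the defects along a fixed test trajectory, which removes the need for the matrix lemma.

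## 2 Problem Setting

This section recalls the model of Liu et al., followed by the quantities that enter their bound. We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the spectral norm of a matrix.

### 2.1 Linear feature model

**Dynamics and prediction.** At gravity $g$, the true transition is $T(g)\in\mathbb R^{d_\phi\times d_\phi}$ and the learned transition is $\widehat A(g)\in\mathbb R^{d_z\times d_z}$. The encoder $W\in\mathbb R^{d_z\times d_\phi}$ has orthonormal rows. Fix a test gravity $g_\star$ and one realized trajectory:

$$
\phi_{j+1}=T(g_\star)\phi_j+\xi_{j+1},\qquad z_j=W\phi_j,\qquad \widehat z_j=\widehat A(g_\star)^jz_0. \tag{1}
$$

All our statements are pathwise, so the residuals $\xi_j$ may be arbitrary. The physical state is $s_j=C_{\rm phys}\phi_j$. A linear probe $R$ predicts it by $\widehat s_j=R\widehat z_j$.

**Local defect.** The predictor error and the closure error are

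$$
E_A(g)=WT(g)W^\top-\widehat A(g),\qquad C_W(g)=WT(g)(I-W^\top W).
$$

The defect at step $j$ is

$$
\delta_j(g)=E_A(g)z_j+C_W(g)\phi_j=WT(g)\phi_j-\widehat A(g)z_j, \tag{2}
$$

where the second equality uses $z_j=W\phi_j$. In (2), only the operators vary with $g$. The states are always those of the test trajectory (1).

### 2.2 Training errors and coverage

**Shared law basis.** Throughout, $\mathbb E$ averages over the training gravity $g\sim P_{\rm tr}$ and nothing else. Let $\psi=(\psi_1,\dots,\psi_m)^\top$ have finite second moments, and assume

$$
T(g)=\sum_{k=1}^m\psi_k(g)T_k,\qquad \widehat A(g)=\sum_{k=1}^m\psi_k(g)\widehat A_k,\qquad M_\psi=\mathbb E[\psi(g)\psi(g)^\top]\succ0. \tag{3}
$$

**Error measures.** The training errors are defined by

$$
\epsilon_{\rm op}^2=\mathbb E\|E_A(g)\|^2,\qquad \epsilon_{\rm cl}^2=\mathbb E\|C_W(g)\|^2 .
$$

Liu et al. take $\|\cdot\|$ to be the Frobenius norm. We allow either the Frobenius or the spectral norm, since we use only $\|Xx\|_2\le\|X\|\,\|x\|_2$. The coverage factor and the rollout gain at horizon $h$ are

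$$
\mathcal L=\psi(g_\star)^\top M_\psi^{-1}\psi(g_\star),\qquad \Gamma_h=\sum_{i=0}^{h-1}\|R\widehat A(g_\star)^i\|_2 .
$$

## 3 Results

Assume (3), let $h\ge1$, and suppose that $\|z_j\|_2\le B_z$ and $\|\phi_j\|_2\le B_\phi$ for $0\le j<h$.

**One step.** Appendix A.1 shows that, for $0\le j<h$,

$$
\|\delta_j(g_\star)\|_2\le\sqrt{\mathcal L}\,\bigl(B_z\epsilon_{\rm op}+B_\phi\epsilon_{\rm cl}\bigr). \tag{4}
$$

**Full rollout.** Appendix A.2 deduces the central bound,

$$
\begin{aligned}
\|s_h-\widehat s_h\|_2\le{}&\|(C_{\rm phys}-RW)\phi_h\|_2+\Gamma_h\sqrt{\mathcal L}\,\bigl(B_z\epsilon_{\rm op}+B_\phi\epsilon_{\rm cl}\bigr)\\
&+\sum_{j=0}^{h-1}\bigl\|R\widehat A(g_\star)^{h-1-j}W\xi_{j+1}\bigr\|_2 .
\end{aligned} \tag{5}
$$

With Frobenius training errors, (4) and (5) are exactly Theorems H.4 and H.12 of Liu et al. With spectral training errors they are at least as strong. For example, $\epsilon_{\rm op}$ drops by a factor of $\sqrt{d_z}$ when $E_A(g)$ is a multiple of the identity.

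**Equality.** For every basis and training distribution with $M_\psi\succ0$, and every $g_\star$ with $\psi(g_\star)\ne0$, some model with nonzero error attains (4) and (5) at all horizons (Appendix A.3).

## 4 Where Does the Simplification Come From?

The theorem has to carry an error across gravity and then across time. Most of the saving is in the first stage.

**Across gravity.** The original proof stacks the vectorized coefficients of a matrix family into a larger matrix. It writes the training error as a trace, factors that trace through $M_\psi^{1/2}$, inserts $M_\psi^{1/2}M_\psi^{-1/2}$ at the test point, and compares the spectral and Frobenius norms of the whitened matrix. The resulting lemma is applied to $E_A$ and to $C_W$.

We replace that construction with the identity

$$
\delta_j(g_\star)=\mathbb E[\kappa(g)\,\delta_j(g)],\qquad \kappa(g)=\psi(g_\star)^\top M_\psi^{-1}\psi(g).
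$$

The coefficients of $\delta_j$ are never written down. The identity involves no norm, which is why the inner-product structure of the Frobenius norm is no longer needed.

**Across time.** The original proof derives a recursion for $z_j-\widehat z_j$ and unrolls it. We telescope along the true trajectory, so the intermediate predictions never appear. This is a smaller saving. The separation of the readout term and the final triangle inequality are as in the original.

> **Takeaway.** The test defect is a signed average of training defects, and the coverage factor is the mean square of the weight. The one-step bound is Cauchy–Schwarz for this average, and the central bound sums it along the rollout.

## 5 Conclusion

The central bound of Semigroup-JEPA follows from one averaging identity and one telescoping sum. The same weight gives equality cases, and it replaces the separate calculations that Liu et al. make for affine gravity and finite designs (Appendix A.4).

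**Limitations.** The original proof is already elementary, so the gain lies in length and directness. The shared law basis remains an assumption, and nothing here shows that a trained neural predictor satisfies it. We do not revisit the separate results of Liu et al. on representation ranking, contact or SIGReg.

## Appendix A: Proofs

We work in the setting of Section 2. The first two items below are the whole proof of the main theorem.

- A signed average bounds the one-step defect (Theorem A.1).
- A telescoping sum turns this into the physical bound (Theorem A.2).
- The weight gives equality cases and the special forms of the coverage factor (Proposition A.3 and Appendix A.4).

### A.1 How a signed average controls the local error

**Theorem A.1 (One-step bound).** *Assume (3). If $\|z_j\|_2\le B_z$ and $\|\phi_j\|_2\le B_\phi$, then (4) holds.*

*Proof.* Let $v$ solve $M_\psi v=\psi(g_\star)$, and put $\kappa(g)=v^\top\psi(g)$. Then

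$$
\mathbb E[\kappa\,\psi]=M_\psi v=\psi(g_\star),\qquad \mathbb E[\kappa^2]=v^\top\psi(g_\star)=\mathcal L. \tag{6}
$$

By (2) and (3), $\delta_j(g)$ is a linear combination of $\psi_1(g),\dots,\psi_m(g)$ with fixed vector coefficients. The first identity in (6) therefore gives $\delta_j(g_\star)=\mathbb E[\kappa\,\delta_j]$. Taking norms and applying Cauchy–Schwarz,

$$
\|\delta_j(g_\star)\|_2\le B_z\,\mathbb E\bigl[|\kappa|\,\|E_A\|\bigr]+B_\phi\,\mathbb E\bigl[|\kappa|\,\|C_W\|\bigr]\le\sqrt{\mathcal L}\,\bigl(B_z\epsilon_{\rm op}+B_\phi\epsilon_{\rm cl}\bigr).\qquad\square
$$

### A.2 From the local error to the physical state

**Theorem A.2 (Central bound).** *Assume (3) and let $h\ge1$. If $\|z_j\|_2\le B_z$ and $\|\phi_j\|_2\le B_\phi$ for $0\le j<h$, then (5) holds.*

*Proof.* Write $A=\widehat A(g_\star)$. The sum below telescopes to $Rz_h-RA^hz_0=RW\phi_h-\widehat s_h$, so

$$
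s_h-\widehat s_h=(C_{\rm phys}-RW)\phi_h+\sum_{j=0}^{h-1}RA^{h-1-j}\,(z_{j+1}-Az_j).
$$

By (1) and (2), $z_{j+1}-Az_j=\delta_j(g_\star)+W\xi_{j+1}$. Apply the triangle inequality and bound each $\delta_j(g_\star)$ by (4). The factors $\|RA^{h-1-j}\|_2$ sum to $\Gamma_h$, which gives (5). $\square$

### A.3 When the bounds are attained

The example below uses the normalized kernel, which is the classical extremizer in Christoffel's variational principle [Simon, 2008, Theorem 9.2].

**Proposition A.3 (Equality at every horizon).** *Fix $\psi$, $P_{\rm tr}$ and $g_\star$ with $M_\psi\succ0$ and $\psi(g_\star)\neq0$. There is a model satisfying (3) for which (4) and (5) are equalities between positive numbers, for all $j\ge0$ and $h\ge1$.*

*Proof.* Here $\mathcal L>0$. By (6), the function $q=\kappa/\mathcal L$ satisfies $q(g_\star)=1$ and $\mathbb E[q^2]=1/\mathcal L$. Choose $\alpha>0$ with $\alpha\ne1$, and take the scalar model

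$$
W=R=C_{\rm phys}=1,\qquad T=q,\qquad \widehat A=\alpha q,\qquad \phi_0=1,\qquad \xi_j=0 .
$$

Then $\phi_j=z_j=1$, so we may take $B_z=B_\phi=1$. Also $\epsilon_{\rm cl}=0$ and $\epsilon_{\rm op}=|1-\alpha|/\sqrt{\mathcal L}$. Both sides of (4) equal $|1-\alpha|$. The two sides of (5) are $|1-\alpha^h|$ and $|1-\alpha|\sum_{i=0}^{h-1}\alpha^i$, which are equal. $\square$

### A.4 Special forms of the coverage factor

**Affine gravity.** Let $\psi(g)=(1,g)^\top$, and let the training gravity have mean $\mu$ and variance $\sigma^2>0$. The affine function

$$
\kappa(g)=1+\frac{(g_\star-\mu)(g-\mu)}{\sigma^2}
$$

has $\mathbb E[\kappa]=1$ and $\mathbb E[\kappa g]=g_\star$, so its coefficient vector solves $M_\psi v=\psi(g_\star)$. Hence $\mathcal L=\kappa(g_\star)=1+(g_\star-\mu)^2/\sigma^2$. This is Corollary H.5 of Liu et al.

**Finite designs.** Let $P_{\rm tr}$ be uniform on $g_1,\dots,g_n$, and suppose the matrix $\Psi$ with rows $\psi(g_i)^\top$ has full column rank. Then $M_\psi=\Psi^\top\Psi/n$. For any family $E(g)=\sum_k\psi_k(g)E_k$, (6) gives $E(g_\star)=\mathbb E[\kappa E]$. By Cauchy–Schwarz, in any norm,

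$$
\|E(g_\star)\|^2\le\psi(g_\star)^\top(\Psi^\top\Psi)^{-1}\psi(g_\star)\sum_{i=1}^n\|E(g_i)\|^2 .
$$

The Frobenius case is their Corollary H.8.

**Singular designs.** The proof of Theorem A.1 needs only some solution $v$ of $M_\psi v=\psi(g_\star)$. Both theorems therefore hold whenever $\psi(g_\star)$ lies in the range of $M_\psi$, with $\mathcal L=v^\top\psi(g_\star)$. This proves the extension that Liu et al. mention after their Proposition H.7.
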